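\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\drx}{\mathbb{R}\{\mathbf{x}\}}
\newcommand{\lie}{\mathcal{L}}
\newcommand{\vsr}[1]{\mathbf{V}_{\mathbb{R}}(#1)}
\newcommand{\xpef}{\mathbf{x}'=\mathbf{f}(\mathbf{x})}
\newcommand{\rga}{\mathtt{RGA}_o}
\newcommand{\tri}{\mathtt{Triangulate}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\begin{frontmatter}

\title{A Short Proof that Differential Elimination Computes Algebraic
Invariants of Polynomial Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Simmons and Platzer showed that an explicit regular differential system, with
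at most one differential equation per variable and no derivatives in its
inequations, determines an algebraic invariant of every polynomial vector field
that it implies. They also showed that their variant of the Rosenfeld-Gr\"obner
algorithm splits the largest invariant subset of a real variety into invariants
of this kind. We give short proofs of both results. The first follows from one
substitution, and the second from tracking prime ideals through the algorithm.
Neither proof uses Rosenfeld's lemma or a Nullstellensatz.
\end{abstract}

\begin{keyword}
algebraic invariants \sep differential elimination \sep regular systems \sep
Rosenfeld-Gr\"obner algorithm
\end{keyword}

\end{frontmatter}

\section{Introduction}

A safety proof for a cyber-physical system usually rests on an \emph{invariant
set}, a region that the continuous dynamics cannot leave \cite{Platzer}. When
software finds such a region, trust in the result depends on the correctness
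proof of the underlying algorithm. It is therefore useful for that proof to be
short and to depend on little theory.

Simmons and Platzer \cite{SP} find invariants of polynomial ordinary
differential equations (ODEs) $\xpef$ by \emph{differential elimination}. Their
method has two parts. The \emph{regular invariant theorem} \cite[Thm.~84]{SP}
reads off an invariant from an explicit regular differential system that implies
the ODEs. The algorithm $\rga$ produces such systems from the ODEs and a set of
polynomial constraints, and the resulting invariants make up the largest
invariant set on which the constraints hold \cite[Thms.~94, 96]{SP}. The proof
of the first part combines Rosenfeld's lemma, Lazard's lemma, Peano's existence
theorem and Hilbert's Nullstellensatz. The second part also uses the
differential and real Nullstellens\"atze, and it verifies a decomposition of
differential ideals after each operation of the algorithm.

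We reprove these three theorems inside the ordinary polynomial ring and its
localizations, using two observations. First, once the separants are inverted,
a regular system can be solved for its first derivatives. This gives a
derivation that annihilates the constraints, and substituting it for the formal
derivative proves the regular invariant theorem. Second, the only differential
operation of $\rga$ adds the Lie derivative of a constraint. A prime ideal closed
under Lie differentiation survives this operation, so it reaches the output, and
no invariant is lost.

We make explicit two conventions on which the proofs in \cite{SP} also rely. An
explicit system has at most one differential equation per variable; for general
rankings the theorem is false without this (Remark~\ref{one}). The multipliers
in the input and output condition of $\rga$ may be products of inequations
(Definition~\ref{adm}). We do not revisit the degree bounds or the supplementary
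invariance criteria of \cite{SP}.

\paragraph{Structure of the Paper}
Section~\ref{back} fixes notation and proves four standard lemmas. Besides
elementary algebra and basic ODE theory, it cites only textbook facts about
regular local rings, and those are needed only for the algorithm.
Section~\ref{reg} proves the regular invariant theorem (Theorem~\ref{rit}),
answers a question left open in \cite{SP}, and gives an example.
Section~\ref{alg} states $\rga$ and proves it correct (Theorems~\ref{correct}
and~\ref{main}). Section~\ref{related} discusses earlier work and the sources of
our ideas, and Section~\ref{conc} concludes.

\section{Mathematical Background}\label{back}

\subsection{Ideals and Saturation}

Let $R=\bbr[\bx]=\bbr[x_1,\ldots,x_n]$ and $\partial_j=\partial/\partial x_j$.
For $B\subseteq R$, let $(B)$ be the ideal generated by $B$ and $\vsr{B}$ its
zero set in $\bbr^n$. For $S\subseteq R\setminus\{0\}$, let $S^\infty$ be the
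set of finite products of elements of $S$, including $1$. The \emph{saturation}
of an ideal $J$ is
$J:S^\infty=\{g : sg\in J\text{ for some }s\in S^\infty\}$.

A pair $(B,S)$ stands for the equations $B=0$ and the inequations $S\neq0$. We
use prime ideals as its solutions:
\[
Z(B,S)=\{P\subset R\text{ prime} : B\subseteq P,\ P\cap S=\emptyset\}.
\]
The radical of an ideal is the intersection of the primes containing it. Applied
in $S^{-1}R$, this gives
\begin{equation}\label{primes}
\sqrt{(B):S^\infty}=\bigcap_{P\in Z(B,S)}P .
\end{equation}
An empty intersection of ideals is the whole ring.

\subsection{Lie Derivatives and Algebraic Invariants}

Fix $\mathbf f=(f_1,\ldots,f_n)\in R^n$. A set $X\subseteq\bbr^n$ is
\emph{invariant} if each solution of $\xpef$ that starts in $X$ lies in $X$ at
all times $t\geq0$ at which it is defined. The \emph{Lie derivative} is the
derivation $\lie=\sum_jf_j\partial_j$ of $R$. An ideal $J$ is an \emph{invariant
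ideal} if $\lie J\subseteq J$. The smallest invariant ideal containing $B$ is
generated by $\lie^*B=\{\lie^kb : b\in B,\ k\geq0\}$.

\begin{lemma}\label{flow}
If $J$ is an invariant ideal, then $\vsr{J}$ is invariant. For any
$B\subseteq R$, the largest invariant subset of $\vsr{B}$ is $\vsr{\lie^*B}$.
\end{lemma}

\begin{proof}
Let $\mathbf g$ be a finite column of generators of $J$, so that
$\lie\mathbf g=M\mathbf g$ for a matrix $M$ over $R$. Along a solution $\varphi$,
the function $y(t)=\mathbf g(\varphi(t))$ satisfies the linear ODE
$y'=M(\varphi(t))y$. Hence $y(0)=0$ forces $y=0$. In particular,
$\vsr{\lie^*B}$ is an invariant subset of $\vsr B$. If a solution $\varphi$ stays
in $\vsr{B}$ for $t\geq0$, then for $b\in B$ all derivatives of $b(\varphi(t))$
vanish at $t=0$. These derivatives are the numbers $(\lie^kb)(\varphi(0))$.
\end{proof}

\begin{lemma}[Keigher \cite{Keigher}]\label{sharp}
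If $P\subset R$ is prime, then
$P^\#=\{g : \lie^kg\in P\text{ for all }k\geq0\}$ is an invariant prime ideal
contained in $P$.
\end{lemma}

\begin{proof}
By the Leibniz rule, $g\mapsto\sum_k(\lie^kg\bmod P)\,t^k/k!$ is a ring
homomorphism from $R$ to the domain $(R/P)[[t]]$. Its kernel is $P^\#$, which is
therefore prime. The other claims follow from the definition.
\end{proof}

\subsection{Differential Polynomials and Differential Ideals}

The ring $\drx\supseteq R$ is the polynomial ring over $\bbr$ in all $x_j^{(k)}$,
with the $\bbr$-linear derivation $(x_j^{(k)})'=x_j^{(k+1)}$. A
\emph{differential ideal} is an ideal closed under $'$, and $[A]$ is the
differential ideal generated by $A$. Saturations of differential ideals are
differential, because $s^2g'=s(sg)'-s'(sg)$.

Put $e_j=x_j'-f_j$. For $q\in R$ the chain rule gives
\begin{equation}\label{chain}
q'-\lie q=\sum_j(\partial_jq)\,e_j .
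\end{equation}
Let $D$ be an $\bbr$-linear derivation of $R$ or of a localization $T$ of $R$.
Substituting $D^kx_j$ for $x_j^{(k)}$ defines an $\bbr$-algebra homomorphism
$\pi_D$ from $\drx$ to that ring. It fixes $R$ and satisfies
$\pi_D(g')=D\pi_D(g)$, as one checks on the generators. We write
$\pi=\pi_\lie$.

\begin{lemma}\label{subst}
If a differential ideal $H$ contains $e_1,\ldots,e_n$, then $H\cap R$ is an
invariant ideal and $H=\pi^{-1}(H\cap R)$.
\end{lemma}

\begin{proof}
By \eqref{chain}, $q'\equiv\lie q\pmod H$ for $q\in R$. This proves the first
claim. It also gives $x_j^{(k)}\equiv\lie^kx_j$ by induction on $k$, so
$g\equiv\pi(g)\pmod H$ for every $g\in\drx$.
\end{proof}

\subsection{Rankings and Regular Systems}

A \emph{ranking} is a well-ordering of the $x_j^{(k)}$ such that $u<u'$, and
$u<v$ implies $u'<v'$. It is \emph{orderly} if derivatives of higher order always
rank higher. We number the variables so that $x_1<\cdots<x_n$. The \emph{leader}
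of a nonconstant $q$ is the highest $x_j^{(k)}$ occurring in it. Viewing $q$ as a
polynomial in its leader, the \emph{initial} $i_q$ is the leading coefficient,
the \emph{tail} $t_q$ is $q$ without its leading term, and the \emph{separant}
$s_q$ is the derivative with respect to the leader. As in \cite{SP}, inequations
are taken up to nonzero constant factors, and nonzero constants always count as
inequations.

A pair $(A,S)$ of finite sets with $0\notin S$ is a \emph{regular system} if the
elements of $A$ have distinct leaders, their separants lie in $S$, and no proper
derivative of one of these leaders occurs in $A\cup S$. The last condition is
empty when $A,S\subseteq R$.

\begin{lemma}[Lazard's lemma \cite{BLOP,Morrison}]\label{lazard}
If $B,S\subseteq R$ and $(B,S)$ is regular, then $(B):S^\infty$ is radical.
\end{lemma}

\begin{proof}
This is the Jacobian criterion. We use the following facts
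\cite[Thms.~19.5, 14.2, 14.3]{Matsumura}: each $R_P$ is a regular local ring;
the quotient of a regular local ring by elements of its maximal ideal
$\mathfrak m$ that are linearly independent in $\mathfrak m/\mathfrak m^2$ is
regular; and regular local rings are domains.

Let $P\in Z(B,S)$ and $\mathfrak m=PR_P$, and suppose that
$\sum_{b\in B}c_bb\in\mathfrak m^2$ with $c_b\in R_P$. Differentiating gives
$\sum_bc_b\,\partial_jb\in\mathfrak m$ for all $j$. As $x_j$ ranges over the
leaders, the matrix $(\partial_jb)$ is triangular with the units $s_b$ on its
diagonal. Thus all $c_b\in\mathfrak m$, and $R_P/BR_P$ is a domain. These are the
local rings of $S^{-1}(R/(B))$. So that ring is reduced, and so is its subring
$R/((B):S^\infty)$.
\end{proof}

\section{Regular Differential Systems and Algebraic Invariants}\label{reg}

\subsection{Explicit Regular Differential Systems}

The ranking in this section is arbitrary.

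\begin{definition}\label{explicit}
A system $(A,S)$ is \emph{explicit} if $S\subseteq R$ and
\[
A=B\cup\{x_j'+g_j : j\in E\}
\]
for some $B\subseteq R$, $E\subseteq\{1,\ldots,n\}$ and $g_j\in R$. Thus
$B=A\cap R$, and each variable has at most one differential equation.
\end{definition}

\begin{theorem}[Regular invariant theorem {\cite[Thm.~84]{SP}}]\label{rit}
Let $(A,S)$ be an explicit regular system, and put $B=A\cap R$ and
$I=(B):S^\infty$. Then
\begin{equation}\label{elim}
([A]:S^\infty)\cap R=I .
\end{equation}
If moreover $x_j'-f_j\in[A]:S^\infty$ for all $j$, then $I$ is an invariant
ideal and $\vsr{I}$ is an algebraic invariant set of $\xpef$.
\end{theorem}

\begin{proof}
Define a derivation $D$ of $T=S^{-1}R$ by choosing $Dx_1,\ldots,Dx_n$ in turn:
\[
Dx_j=\begin{cases}
-g_j & \text{if } j\in E,\\
-s_b^{-1}\sum_{l<j}(\partial_lb)\,Dx_l & \text{if $x_j$ is the leader of } b\in B,\\
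0 & \text{otherwise.}
\end{cases}
\]
The cases do not conflict: a variable $x_j$ leads at most one $b$, and if it
does, then $x_j'$ does not occur in $A$. By construction
$\pi_D(x_j'+g_j)=0$ for $j\in E$, and $Db=0$ for $b\in B$. So $\pi_D$ fixes each
$b\in B$ and sends every other element of $A$, and every proper derivative of an
element of $A$, to $0$. Hence $\pi_D([A])\subseteq BT$.

If $h\in R$ and $sh\in[A]$ with $s\in S^\infty$, then $sh=\pi_D(sh)\in BT$.
Clearing denominators gives $h\in I$. The opposite inclusion in \eqref{elim} is
immediate. The last assertion now follows from Lemma~\ref{subst}, applied to
$H=[A]:S^\infty$, and Lemma~\ref{flow}.
\end{proof}

\begin{remark}\label{one}
The definitions in \cite{SP} do not literally forbid two equations for the same
$x_j'$, although the proof of \cite[Lemma~83]{SP} takes for granted that there
is at most one. For an orderly ranking this is automatic, because $x_j'$ is the
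leader of $x_j'+g_j$. For other rankings it must be assumed. Rank all derivatives
of $x$ below $y$ and all derivatives of $y$ below $z$, and take
$A=\{x'-1,\ x'-y,\ z-xy\}$ and $S=\{1\}$. This system is regular, with leaders
$x',y,z$. The ideal $[A]$ contains $y-1$ and $z-x$, hence also $x'-1$, $y'$ and
$z'-1$. Yet the solution $(t,0,t)$ of this vector field leaves $\vsr{z-xy}$.
\end{remark}

\subsection{Alternate Representations}

After \cite[Lemma~85]{SP}, it is asked whether two sets that are easier to
describe than $\vsr I$ must also be invariant. One is $\vsr{B}$. The other is the
Euclidean closure of the set $X$ of real solutions of $B=0$, $S\neq0$. The answers
below are not used later.

\begin{corollary}
Under all the hypotheses of Theorem~\ref{rit}, the Euclidean closure of $X$ is
invariant, but $\vsr{B}$ need not be.
\end{corollary}

\begin{proof}
We have $X\subseteq\vsr I\subseteq\vsr B$, so a solution starting in $X$ stays in
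$\vsr{B}$. Along it, the product of the elements of $S$ is an analytic function
of $t$ that is nonzero at $t=0$, so its zeros are isolated. The solution thus
stays in the closure of $X$. By continuous dependence on initial values, so does
every solution starting in that closure.

For the second claim take $A=\{x'-1,\ xy\}$ and $S=\{x\}$, with an orderly
ranking and $x<y$. Then $[A]:S^\infty$ contains $x'-1$ and $y'$, but the solution
$(t,1)$ leaves $\vsr{xy}$.
\end{proof}

\subsection{Example: Lorenz Equations}

The example of \cite[Sect.~3.3]{SP} has an orderly ranking with $z<y<x$, the
constraint $b=2x^2-y^2-z^2$, and
\[
A=\{y'-2x+y+xz,\ z'-xy+z,\ b\},\qquad S=\{x\}.
\]
Our derivation is $Dz=xy-z$, $Dy=2x-y-xz$ and
\[
Dx=\frac{y\,Dy+z\,Dz}{2x}=y-x+\frac{b}{2x}.
\]
Modulo $b$, this is the Lorenz field with $x'=y-x$. Since $Db=0$, that field is
tangent to the cone $b=0$. Indeed, $\lie b=-2b$.

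\section{The Rosenfeld-Gr\"obner Algorithm for Algebraic Invariants}\label{alg}

We restate the two algorithms of \cite[Sect.~4.1]{SP}, omitting tie-breaking
rules that play no part in the proofs. The ranking is now orderly. We delete the
equation $0$ whenever it appears, and we discard any system that has a nonzero
constant equation. Such a system has $Z(B,S)=\emptyset$ and generates the unit
ideal, so it contributes nothing to the decompositions below.

\subsection{Triangulation}

Let $p,q\in R$ have the same leader $x$, with $k=\deg_xp-\deg_xq\geq0$. One step
of pseudodivision gives
\[
r(p,q)=(i_q/g)\,p-(i_p/g)\,x^kq,\qquad g=\gcd(i_p,i_q),
\]
which has smaller degree in $x$ than $p$. For a prime $P$,
\begin{equation}\label{prem}
\text{if } q\in P \text{ and } i_q\notin P,\quad\text{then}\quad
p\in P\iff r(p,q)\in P .
\end{equation}

\medskip\noindent
$\tri(B,S)$, for finite $B\subseteq R$ and $S\subseteq R\setminus\{0\}$:

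If $(B,S)$ is regular, return it. Otherwise, let $x$ be the highest variable that
leads either two elements of $B$ or an element whose separant is not in $S$.
Choose $q\in B$ with leader $x$ and least degree in $x$. Return the union of the
outputs on the following \emph{children} of $(B,S)$. There is always the child
\begin{itemize}
\item[(a)] replace $q$ by $i_q$ and $t_q$.
\end{itemize}
If $x$ leads other elements of $B$, choose one, $p$, of greatest degree in $x$.
The remaining children are
\begin{itemize}
\item[(b)] replace $p$ by $r(p,q)$ and $s_q$, and add $i_q$ to $S$;
\item[(c)] replace $p$ by $r(p,q)$, and add $i_q$ and $s_q$ to $S$.
\end{itemize}
If $x$ leads only $q$, so that $s_q\notin S$, the remaining children are instead
\begin{itemize}
\item[(d)] replace $q$ by $r(q,s_q)$ and $s_q$, and add $i_q$ to $S$;
\item[(e)] add $i_q$ and $s_q$ to $S$.
\end{itemize}
Child (d) is omitted if $s_q\in S\cup\{i_q\}$. When it is present, $\deg_xq\geq2$,
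so $s_q$ has leader $x$ and initial $(\deg_xq)\,i_q$.

\begin{lemma}\label{triang}
$\tri(B,S)$ terminates. Its outputs $(B_k,S_k)$ are regular systems in $R$ with
$S\subseteq S_k$, and $Z(B,S)=\bigcup_kZ(B_k,S_k)$.
\end{lemma}

\begin{proof}
Let $w_j$ be the sum of $3^{\deg_{x_j}b}$ over the $b\in B$ with leader $x_j$, and
let $\mu$ count the $b\in B$ with $s_b\notin S$. In (a)--(d), one equation with
leader $x$ is replaced by at most two that have smaller degree in $x$ and contain
no higher variable. In (e), $B$ is unchanged and $\mu$ drops. So
$(w_n,\ldots,w_1,\mu)\in\mathbb N^{n+1}$ decreases lexicographically from parent
to child. The finitely branching recursion tree is therefore finite.

It remains to see that $Z(B,S)$ is the union of the sets $Z$ of the children. A
prime $P$ containing $i_q$ can solve only child (a), and it does so exactly when
it solves the parent, because then $q\in P\iff t_q\in P$. A prime not containing
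$i_q$ can solve only (b) or (d) if it contains $s_q$, and only (c) or (e) if it
does not. By \eqref{prem}, applied to $(p,q)$ in (b), (c) and to $(q,s_q)$ in (d),
it solves that child exactly when it solves the parent; for (e) this is trivial.
If (d) is omitted, no prime avoiding $S\cup\{i_q\}$ contains $s_q$, so nothing is
lost.
\end{proof}

\subsection{$\rga$ for Explicit Systems}

A \emph{state} is a triple $(B,S,U)$, where $B\subseteq R$ and
$S\subseteq R\setminus\{0\}$ are finite and $U\subseteq\{1,\ldots,n\}$ lists the
ODEs that have been eliminated. It represents the explicit system $(A,S)$ with
\[
A=B\cup\{e_j : j\notin U\}.
\]

\noindent
$\rga(B,S,U)$:
\begin{enumerate}
\item Open one branch for each output of $\tri(B,S)$, with that output in place
of $(B,S)$.
\item If some $q\in B$ has leader $x_j$ with $j\notin U$, take the largest such
$j$, add $-\lie q$ to $B$, add $j$ to $U$, and go to step 1. Otherwise output the
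current state.
\end{enumerate}
In \cite{SP}, the new equation of step 2 is obtained by forming the
pseudoremainder $s_qe_j-q'$ and then substituting $f_l$ for each $x_l'$. The
result is $\pi(s_qe_j-q')=-\lie q$, so the algorithms agree.

\begin{definition}\label{adm}
A state $(B,S,U)$ is \emph{admissible} if for each $j\in U$ there is
$s\in S^\infty$ such that
\begin{equation}\label{admeq}
se_j\in[B]+\sum_{l<j}Re_l .
\end{equation}
\end{definition}

Substituting these relations into one another, by induction on $j$, we may
restrict each sum to $l\notin U$. This gives the ``technical assumption'' of
\cite{SP}. (It is written there with $s\in S$, but the proof multiplies such
elements together.) In particular, an admissible state has $e_j\in[A]:S^\infty$
for every $j$.

\begin{theorem}[Termination and correctness of $\rga$ {\cite[Thm.~94]{SP}}]
\label{correct}
Let $(B,S,U)$ be an admissible state representing $(A,S)$, and put
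$J=(\lie^*B):S^\infty$. Then $\rga$ terminates. Its outputs $(B_i,S_i,U_i)$ are
admissible, satisfy $U\subseteq U_i$, and represent explicit regular systems
$(A_i,S_i)$. The ideals $I_i=(B_i):S_i^\infty$ are invariant,
$J=([A]:S^\infty)\cap R$, and
\begin{equation}\label{decomp}
\sqrt J=\bigcap_iI_i,\qquad
\sqrt{[A]:S^\infty}=\bigcap_i\,([A_i]:S_i^\infty).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Termination and regularity.} Each return to step 1 enlarges $U$, so a
branch calls $\tri$ at most $n+1$ times. At an output, $(B_i,S_i)$ is regular and
its leaders are variables $x_j$ with $j\in U_i$. The other elements of $A_i$ are
the $e_j$ with $j\notin U_i$, which have leader $x_j'$ and separant $1$. Hence
$(A_i,S_i)$ is regular.

\smallskip
\emph{Each $I_i$ is invariant and contains $\sqrt J$.} Along the branch that ends
in output $i$, the inequations only grow and the set $Z$ only shrinks. By
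Lemma~\ref{lazard} and \eqref{primes}, $I_i$ is the intersection of the primes in
$Z(B_i,S_i)$. So $I_i$ contains every nondifferential equation of every state on
the branch.

Let $j\in U_i\setminus U$, and let $q$ be the polynomial used when $j$ was
eliminated. Then $q,\lie q\in I_i$ and $s_q\in S_i$, and \eqref{chain} gives
\[
s_qe_j=q'-\lie q-\sum_{l<j}(\partial_lq)\,e_l\ \in\ [I_i]+\sum_{l<j}Re_l .
\]
For $j\in U$, \eqref{admeq} is a relation of the same form, since
$B\subseteq I_i$ and $S\subseteq S_i$. Because
$[I_i]\subseteq[B_i]:S_i^\infty$, multiplying these relations by elements of
$S_i^\infty$ shows that the output is admissible. Theorem~\ref{rit} now shows that
$I_i$ is invariant. It also contains $B$, is saturated by $S$, and is radical, so
it contains $\sqrt J$.

\smallskip
\emph{Conversely, $\bigcap_iI_i\subseteq\sqrt J$.} Let $P\in Z(\lie^*B,S)$. By
Lemma~\ref{sharp}, $P^\#$ is an invariant prime in $Z(B,S)$. Step 1 passes $P^\#$
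to some branch, by Lemma~\ref{triang}. Step 2 keeps it, because $q\in P^\#$
implies $\lie q\in P^\#$. So $P^\#\in Z(B_i,S_i)$ for some $i$, and
$I_i\subseteq P^\#\subseteq P$. Intersecting over all $P$ and using
\eqref{primes} proves the inclusion.

\smallskip
\emph{The differential ideals.} Put $H=[A]:S^\infty$. By Lemma~\ref{subst},
$H\cap R$ is invariant. It contains $B$ and is saturated by $S$, so it contains
$J$. On the other hand, $\pi$ maps $A$ into $B\cup\{0\}$, hence $[A]$ into
$(\lie^*B)$ and $H$ into $J$. As $\pi$ fixes $R$, we get $H\cap R=J$.
Lemma~\ref{subst} and \eqref{elim} now give $H=\pi^{-1}(J)$ and
$[A_i]:S_i^\infty=\pi^{-1}(I_i)$. Thus the second equation in \eqref{decomp} is
the preimage of the first under $\pi$.
\end{proof}

The description of the maximal invariant is the case $S=U=\emptyset$.

\begin{theorem}[{\cite[Thm.~96]{SP}}]\label{main}
Let $B\subseteq R$ be finite and $A=B\cup\{x_1'-f_1,\ldots,x_n'-f_n\}$. Let
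$(A_i,S_i)$ be the systems returned by $\rga$ for $(A,\emptyset)$, and put
$I_i=(A_i\cap R):S_i^\infty$.
\begin{enumerate}
\item $\sqrt{(\lie^*B)}=\sqrt{[A]}\cap R=\bigcap_iI_i$.
\item Membership in $\sqrt{(\lie^*B)}$ is decidable, provided (as in \cite{SP})
that the coefficients lie in a field with effective arithmetic and equality test.
\item $\vsr{[A]\cap R}$ is the largest invariant subset of $\vsr{B}$, and it is
the union of the finitely many invariant sets $\vsr{I_i}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The state $(B,\emptyset,\emptyset)$ is vacuously admissible. By
Theorem~\ref{correct}, $[A]\cap R=(\lie^*B)$, the radical of this ideal is
$\bigcap_iI_i$, and each $I_i$ is invariant. This proves part 1. Part 3 follows by
taking real zero sets and applying Lemma~\ref{flow}.

For part 2, we have $g\in I_i$ exactly when $g$ lies in the ideal of $R[z]$
generated by $A_i\cap R$ and $1-z\prod_{s\in S_i}s$. Membership in a polynomial
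ideal with given generators is decidable \cite[Ch.~2]{CLO}.
\end{proof}

\section{Related Work}\label{related}

\subsection{Invariant Generation}

The algorithms and the three main theorems are due to Simmons and Platzer
\cite{SP}, and theirs are the only earlier proofs we know. Equation \eqref{elim}
combines their Lemma~83 with a case of Rosenfeld's lemma \cite{Rosenfeld}. The
identity $[A]\cap R=(\lie^*B)$ is their Theorem~95, which they too prove by
substitution. Their algorithm adapts the Rosenfeld-Gr\"obner algorithm of Boulier,
Lazard, Ollivier and Petitot \cite{BLOP}.

The description of invariants by iterated Lie derivatives in Lemma~\ref{flow} is
well known; see Novikov and Yakovenko \cite{NY} and Ghorbal and Platzer \cite{GP}.
Chen, Huang, Romanovski and Wang \cite{CHRW} have recently applied triangular
decomposition to a different problem, that of finding the parameter values for
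which an invariant surface of a prescribed form exists.

\subsection{Differential Algebra}

The individual tools used here are classical. The formula for $Dx_j$ is the usual
rule for extending a derivation to a separable algebraic element
\cite[Ch.~VIII, \S5]{Lang}. Pierce \cite{Pierce} extends derivations of fields one
generator at a time, and compares the outcome with Rosenfeld's lemma. We apply the
rule in the free ring $S^{-1}R$, where no compatibility has to be checked and the
constraints need not be prime, radical or consistent.

The closest argument we know outside \cite{SP} is that of D'Alfonso, Jeronimo and
Solern\'o \cite[Lemma~9]{DJS}. They invert a Jacobian minor to solve a constrained
system for its derivatives, and then construct an analytic solution. Hong,
Ovchinnikov, Pogudin and Yap \cite[Lemmas~3.1, 3.2]{HOPY} prove an analogue of
\eqref{elim} for systems with no constraints on the state, also by means of
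analytic solutions.

The ideal $P^\#$ is Keigher's \cite{Keigher}, and its description as the kernel
of a formal solution appears, for example, in \cite{BP}. Lazard's lemma is proved
in \cite{BLOP,Morrison}; we included the standard Jacobian argument for
completeness. The weights in Lemma~\ref{triang} encode the multiset ordering of
Dershowitz and Manna \cite{DM}, and they replace the five-part ordering of
\cite[Thm.~91]{SP}.

\section{Conclusion}\label{conc}

The regular invariant theorem comes from one substitution. The correctness of
$\rga$ comes from the chain rule and from following one invariant prime down the
computation tree. No step requires solutions in differential extension fields.

The proof of Theorem~\ref{correct} uses nothing about $\tri$ beyond the conclusion
of Lemma~\ref{triang}. Any subroutine with those properties can therefore replace
it, whether or not it works by splitting and pseudodivision. This gives a purely
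algebraic specification for the faster subroutine sought in
\cite[Remark~93]{SP}. We have not investigated which complexity bounds can be
reached in this way.

\end{document}
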